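\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{On the Limits of Delay Penalties in Distributed Resource Allocation with Uncertain Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n\ge2$ selfish users who split their load over $m\ge2$ parallel $M/M/1$ servers. The arrival rates are independent, finitely supported random variables, each observed only by its user, and their sum is always below the total capacity. For known rates, Kishor and Niyogi proposed to mitigate the Tragedy of the Commons by multiplying the delay of each server by a weight. We determine, up to a constant factor, the best worst-case guarantee of weights that are fixed before the distribution of the rates.

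Unless the weights are proportional to the service rates, the Price of Anarchy (PoA) is infinite already for two users, and even the best equilibrium can be arbitrarily inefficient. On non-identical servers this covers both their mechanism and the game without penalties, whose PoA is at most $\sqrt n$ for known rates. With proportional weights the PoA is at most $9(n+2)m$. This order is attained for suitable servers, and on identical servers the PoA is $\Theta(n)$.

The unbounded examples have vanishing mean utilization. At mean utilization at least $1/2$, their mechanism has PoA $O(nm)$. If $n$ exceeds a constant multiple of $\log m$, a single instance attains this order for every value of their penalty parameter.
\end{abstract}

\begin{keyword}
Resource allocation\sep Bayesian Nash equilibrium\sep Tragedy of the commons\sep Price of anarchy\sep Penalty mechanism\sep Lower bounds
\end{keyword}
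\end{frontmatter}

\section{Introduction}

In many distributed systems, several dispatchers send jobs to a common pool of servers, and each dispatcher cares only about its own jobs. When the servers are $M/M/1$ queues and all arrival rates are known, this game is well understood. It has a unique Nash equilibrium (NE)~\cite{ORS}, which is optimal if the servers are identical. With $n$ users, the equilibrium never costs more than $\sqrt n$ times the optimum~\cite{ABP}.

Kishor and Niyogi~\cite{KN} describe the remaining loss as a Tragedy of the Commons (ToC) caused by heterogeneity: selfish users put too much load on fast servers. Their remedy multiplies the delay perceived at a server of rate $\mu_j$ by
\begin{equation}\label{eq:KN}
w_j^\beta=1+\beta\,\frac{\mu_j}{\min_k\mu_k},\qquad \beta\ge0 .
\end{equation}
They show that, for symmetric users, this shifts load toward slower servers. The first extension they propose includes uncertain arrivals and incomplete information.

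This extension raises three questions. If a user knows its own rate but only the distribution of the others' rates, are the fast servers still the overloaded ones? Is heterogeneity still needed for inefficiency? And what can the penalty~\eqref{eq:KN}, or any other choice of weights, guarantee?

The first two answers are negative, for a common reason. A large user must leave room on a server for every user who \emph{might} be present there. A server that hosts intermittent users is therefore usually partly idle, which makes it attractive to intermittent users. They may all gather on some of the servers while the large user fills the others almost to capacity. We show that this effect decides the third question as well.

\subsection{Our Contribution}

Throughout, there are $m\ge2$ servers, and the rates are private, independent and finitely supported. The first three results concern weights fixed before the distribution of the rates.

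\begin{itemize}
\item[$\triangleright$] For any weights not proportional to the service rates, we construct two-user instances in which \emph{every} equilibrium is arbitrarily inefficient (Theorem~\ref{thm:infinite}). Their mean utilization tends to zero. Under~\eqref{eq:KN}, if the fastest server is unique, it is the only server that receives too little expected load (Corollary~\ref{cor:reverse}).

\item[$\triangleright$] For proportional weights, we prove that the Price of Anarchy (PoA) is at most $9(n+2)m$ (Theorem~\ref{thm:upper}), and we construct equilibria that attain this order (Theorem~\ref{thm:herd}). Hence the best worst-case guarantee of delay weights is $\Theta(nm)$ for all $n,m\ge2$ (Theorem~\ref{thm:main}).

\item[$\triangleright$] On identical servers without penalties, the PoA is $\Theta(n)$ (Theorem~\ref{thm:main}). It is $1$ for known rates.

\item[$\triangleright$] At mean utilization at least $1/2$, the weights~\eqref{eq:KN} give a cost ratio of $O(nm)$ (Theorem~\ref{thm:regular}). If $n$ exceeds a constant multiple of $\log m$, tuning $\beta$ to the distribution does not improve this worst-case order (Corollary~\ref{cor:tuned}).

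\item[$\triangleright$] No fixed convex, nondecreasing, continuously differentiable charges on the server loads give a bound independent of $n$ (Theorem~\ref{thm:convex}). This includes marginal-cost pricing.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prelim} presents the model, and Section~\ref{sec:char} characterizes its equilibria. Section~\ref{sec:two} gives the two-user construction. Section~\ref{sec:poa} determines the PoA of the best weights. Section~\ref{sec:tuned} treats tuned and nonlinear penalties, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

Bell and Stidham~\cite{BS} showed that infinitesimal selfish customers overload fast servers. For such customers, Haviv and Roughgarden~\cite{HR} proved that the PoA on parallel $M/M/1$ servers is at most the number of servers, and that this is tight. For finitely many users with splittable load, Orda \emph{et al.}~\cite{ORS} proved uniqueness of the equilibrium on parallel links. Ayesta \emph{et al.}~\cite{ABP}, who also allow server-dependent holding costs, placed the PoA between $n/(2\sqrt n-1)$ and $\sqrt n$. These results, like those of~\cite{KN}, assume known rates.

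A second line of research concerns routing with incomplete information. Gairing \emph{et al.}~\cite{GMT} studied parallel links with private unsplittable traffic. Splittable models were considered by Chuiko~\cite{Chuiko} and, for linear costs and an unknown number of players, by Ashlagi \emph{et al.}~\cite{AMT}. Several results say that uncertainty does not worsen the worst case. Roughgarden~\cite{Rough} showed that bounds proved by a suitable smoothness argument extend to independent private types. Correa \emph{et al.}~\cite{CHS} extended the known bounds for nonatomic congestion games to randomly present commodities. Cominetti \emph{et al.}~\cite{CSSS} determined the PoA of atomic affine congestion games with independently present players, and found it largest when everyone is surely present. Our examples use the same kind of on/off users. They show that the $\sqrt n$ bound for parallel queues admits no such extension.

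Wang \emph{et al.}~\cite{WDC} did find a PoA that grows with the variability of demand. In their nonatomic model, travelers compare routes by unconditional expected cost. Here each user conditions on its own rate and minimizes the expected weighted delay of its own jobs.

Finally, tolls can enforce the optimum for splittable users with known demands~\cite{Swamy}. Mechanisms that must work for every demand were studied for nonatomic users by Christodoulou \emph{et al.}~\cite{CMP} and Colini-Baldeschi \emph{et al.}~\cite{CKS}. There only the designer is uncertain, and the users reach an equilibrium for the actual demand. We know of no earlier PoA bounds for splittable users with private rates on parallel $M/M/1$ servers, with or without penalties.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributed Model with Uncertain Arrivals}

The servers have rates $\mu_1\ge\dots\ge\mu_m>0$, where $m\ge2$. We write
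\[
M=\sum_j\mu_j,\qquad \nu_j=\frac{\mu_j}{M},\qquad A=\sum_j\sqrt{\mu_j},\qquad M_H=\sum_{j\in H}\mu_j\quad(H\subseteq[m]).
\]
An \emph{instance} consists of independent, finitely supported rates $\phi_1,\dots,\phi_n\ge0$. Their sum $\Phi$ satisfies $\E\Phi>0$, and $\Phi<M$ always. When a result also holds for correlated rates, we say so. The rates are drawn once, and the queues are then evaluated in steady state.

The distribution is common knowledge, but user $i$ observes only $\phi_i$, its \emph{type}. It sends a fraction $x_{ij}$ of its jobs, depending on its type, to server $j$. We work with the \emph{share} $u_{ij}=\phi_ix_{ij}/\mu_j$ of the server that the user occupies, and put
\[
\rho_j=\sum_iu_{ij},\qquad y_j=\frac1{1-\rho_j}.
\]
A profile is \emph{feasible} if $\rho_j<1$ always holds for every $j$. Server $j$ then has mean response time $y_j/\mu_j$ and holds $y_j-1=\rho_jy_j$ jobs on average.

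\paragraph{Optimization Problem}
Given weights $w_j>0$ and the strategies of the others, each type of user $i$ solves
\begin{equation}\label{eq:user}
\min\ \E\Big[\sum_jw_ju_{ij}y_j\ \Big|\ \phi_i\Big]
\qquad\text{s.t.}\qquad \sum_j\mu_ju_{ij}=\phi_i,\quad u_{ij}\ge0,
\end{equation}
over the choices that keep the profile feasible. For constant rates and $w=w^\beta$, this is the penalized game of~\cite{KN}. The case $\beta=0$ is the game without penalties.

Let $c_j=w_j/\mu_j$. We call the weights \emph{proportional} if all $c_j$ are equal. The weights $w^\beta$ are proportional only on identical servers. After rescaling, they tend to proportional weights as $\beta\to\infty$.

As in~\cite{KN}, penalties are not counted in the \emph{system cost}, which is
\[
C=\sum_jC_j,\qquad C_j=\E[y_j-1].
\]

\subsection{Centralized Model}

The central dispatcher observes $\Phi$ and minimizes $\sum_j(y_j-1)$. Let $\OPT$ be its expected cost. We compare it with a single pooled server of rate $M$, described by
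\[
\bar\rho=\frac{\Phi}{M},\qquad \bar y=\frac1{1-\bar\rho},\qquad B=\E[\bar y-1]=\E[\bar\rho\,\bar y].
\]
We call $\bar\rho$ the \emph{utilization}. Every feasible allocation satisfies
\begin{equation}\label{eq:pool}
\sum_j\nu_j\rho_j=\bar\rho,\qquad \sum_j\frac{\nu_j}{y_j}=\frac1{\bar y},\qquad \sum_j\nu_jy_j\ge\bar y,
\end{equation}
the last by Jensen's inequality. \emph{Proportional routing} is the profile $x_{ij}=\nu_j$. It needs no information, and its cost is $mB$. Part (ii) of the next lemma is the classical square-root rule; see~\cite[Theorem~4]{KN}.

\begin{lemma}\label{lem:opt}
\begin{enumerate}[label=(\roman*)]
\item $(M/\mu_1)B\le\OPT\le mB$.
\item If $M-\Phi\le A\sqrt{\mu_m}$, the optimum leaves idle capacity $\sqrt{\mu_j}(M-\Phi)/A$ at server $j$ and costs $A^2/(M-\Phi)-m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:pool}, $\sum_j(y_j-1)\ge(M/\mu_1)\sum_j\nu_j(y_j-1)\ge(M/\mu_1)(\bar y-1)$. Proportional routing gives the upper bound in (i). For (ii), we have $\sum_j\mu_j/y_j=M-\Phi$, so the Cauchy--Schwarz inequality gives $\sum_jy_j\ge A^2/(M-\Phi)$. Equality holds exactly for the stated allocation, whose loads are nonnegative by assumption.
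\end{proof}

\section{Characterization of Equilibria}\label{sec:char}

\begin{defn}[Equilibrium and Price of Anarchy]
A feasible profile is a (Bayesian) NE if every type of every user solves~\eqref{eq:user}. Its \emph{cost ratio} is $C/\OPT$. We denote by $\PoA(\mu,w,n)$ the supremum of the cost ratio over all instances with $n$ users and all their NEs.
\end{defn}

Users of rate zero may be added to an instance, so $\PoA(\mu,w,n)$ is nondecreasing in $n$. For a feasible profile, define the following functions of the type of user $i$:
\[
a_{ij}=\E[y_j\mid\phi_i],\qquad b_{ij}=\E[y_j^2\mid\phi_i],\qquad z_{ij}=c_ju_{ij}b_{ij}.
\]
The derivative of the objective in~\eqref{eq:user} with respect to the load $\mu_ju_{ij}$ is $c_ja_{ij}+z_{ij}$. We call it the \emph{marginal cost} of user $i$ at server $j$.

\begin{fact}\label{fact:kkt}
Even for correlated rates, a feasible profile is an NE if and only if every type uses only servers of minimum marginal cost. If $\alpha_i$ denotes this minimum, then at an NE
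\begin{equation}\label{eq:kkt}
z_{ij}=[\alpha_i-c_ja_{ij}]_+\qquad\text{for all } j\in[m].
\end{equation}
\end{fact}

\begin{proof}
The objective is convex and differentiable, and the capacity constraints are strict. The first-order conditions on the simplex are therefore necessary and sufficient. If $u_{ij}>0$, they give $z_{ij}=\alpha_i-c_ja_{ij}>0$. Otherwise $z_{ij}=0$ and $c_ja_{ij}\ge\alpha_i$.
\end{proof}

In particular, proportional routing is always an NE under proportional weights.

All our upper bounds rest on the next inequality. Multiplying differences of marginal costs by differences of strategies is the usual way to compare two equilibria~\cite{Rosen}. We use a similar product to compare two \emph{servers} in one equilibrium. Let
\[
R_{ijk}=\Big(\sqrt{c_jb_{ij}u_{ik}}-\sqrt{c_kb_{ik}u_{ij}}\Big)^2 .
\]

\begin{lemma}\label{lem:pair}
At every NE, even for correlated rates, all $j,k\in[m]$ satisfy
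\[
\E\big[(c_jy_j^2-c_ky_k^2)(\rho_j-\rho_k)\big]+\sum_i\E R_{ijk}\ \le\ n\,\E|c_jy_j-c_ky_k| .
\]
\end{lemma}

\begin{proof}
Expanding, and then using~\eqref{eq:kkt}, we obtain
\begin{align*}
(c_jb_{ij}-c_kb_{ik})(u_{ij}-u_{ik})+R_{ijk}
&=(\sqrt{z_{ij}}-\sqrt{z_{ik}})^2\le|z_{ij}-z_{ik}|\\
&\le|c_ja_{ij}-c_ka_{ik}|\le\E\big[|c_jy_j-c_ky_k|\ \big|\ \phi_i\big].
\end{align*}
The shares of user $i$ are functions of $\phi_i$. Hence the first product has expectation $\E[(c_jy_j^2-c_ky_k^2)(u_{ij}-u_{ik})]$. Taking expectations and summing over $i$ proves the lemma.
\end{proof}

\section{Inefficiency of Distributed Allocation: Two Users Suffice}\label{sec:two}

For small $t>0$, let $\mathcal I_t$ be the following instance with two independent users:
\[
\phi_1=\begin{cases}t^3&\text{with probability }t,\\0&\text{otherwise,}\end{cases}
\qquad
\phi_2=\begin{cases}M-t^3-t^4&\text{with probability }t^7,\\0&\text{otherwise.}\end{cases}
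\]
A user is \emph{on} when its rate is positive. In this section, implied constants depend only on $\mu$ and $w$.

\begin{thm}\label{thm:infinite}
Suppose that $w$ is not proportional. For all sufficiently small $t$, the instance $\mathcal I_t$ has an NE, and every NE costs $\Omega(t^3)$. Proportional routing costs $O(t^4)$. Consequently, $\PoA(\mu,w,n)=\infty$ for every $n\ge2$.
\end{thm}

\begin{proof}
Summing over the three events in which some user is on gives
\[
B\le t\cdot O(t^3)+t^7\cdot\frac{M}{t^3}+t^8\cdot\frac{M}{t^4}=O(t^4).
\]
This proves the claim on proportional routing. Let $H$ be the set of servers with the smallest $c_j$. By assumption, $H\ne[m]$. Below, all quantities indexed by a user refer to its positive type.

\emph{Marginal costs of user 1.}
Consider any feasible profile in which user~2 plays a best response. Put $\eta_j=1-u_{1j}-u_{2j}>0$, so that $\sum_j\mu_j\eta_j=t^4$. Since $u_{1j}\le t^3/\mu_j$ and $\eta_j\le t^4/\mu_j$, we have $u_{2j}\ge1/2$ for every $j$ when $t$ is small.

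Some server $k$ has $\eta_k\ge t^4/M$, and there $y_k\le M/t^4$ always. When user~2 is on, $y_k+u_{2k}y_k^2\le y_k+\rho_ky_k^2=y_k^2$. Hence $\alpha_2=O(t^{-8})$. As user~1 is on with probability $t$, every server satisfies
\[
\frac{c_j\,t}{2\eta_j^2}\le z_{2j}\le\alpha_2,
\qquad\text{and so}\qquad \eta_j^{-2}=O(t^{-9}).
\]
It follows that
\[
a_{1j}=\frac{1-t^7}{1-u_{1j}}+\frac{t^7}{\eta_j}=1+O(t^{5/2}),
\qquad
u_{1j}b_{1j}=O(t^3)\cdot O(1+t^7t^{-9})=O(t).
\]
The marginal cost of user~1 at server $j$ is thus $c_j(1+O(t))$. For small $t$, it is strictly smaller at every server in $H$ than at every server outside $H$.

\emph{Cost of an NE.}
By Fact~\ref{fact:kkt}, user~1 uses only $H$ at an NE. For $j\notin H$, we therefore have $y_j=1/\eta_j\ge\mu_j/t^4$ whenever user~2 is on, whether or not user~1 is on. Hence $C\ge t^7(\mu_j/t^4-1)=\Omega(t^3)$.

\emph{Existence.}
Let user~1 take the share $t^3/M_H$ of each server in $H$. User~2 has a feasible response, because the remaining capacity exceeds its rate. Its cost is continuous and tends to infinity as any $\eta_j\to0$, so it has a best response. This response uses every server. On all servers of $H$, its marginal cost is the same strictly increasing function of $u_{2j}$, so $u_{2j}$ is constant on $H$. The marginal costs of user~1 are then equal on $H$, and they are larger outside $H$ by the first step. By Fact~\ref{fact:kkt}, the profile is an NE.
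\end{proof}

For known rates and $\beta=0$, Theorem~5 of~\cite{KN} states that, for every $r$, the $r$ fastest servers carry at least as much load at equilibrium as at the optimum. Uncertainty can strictly reverse this for all $r<m$ at once.

\begin{corollary}\label{cor:reverse}
Let $\mu_1>\mu_2$ and $w=w^\beta$ with $\beta\ge0$. For sufficiently small $t$, every server $j\ge2$ has strictly larger expected load at every NE of $\mathcal I_t$ than at the optimum.
\end{corollary}

\begin{proof}
Here $H=\{1\}$, so the expected equilibrium load of $j\ge2$ is at least $t^7(\mu_j-t^4)$. When only user~1 is on, the optimum uses only server~1, because $\mu_1/(\mu_1-t^3)^2<1/\mu_2$. When only user~2 is on, Lemma~\ref{lem:opt}(ii) applies. The expected optimal load of $j$ is therefore at most $t^7\big(\mu_j-(1-t)t^3\sqrt{\mu_j}/A\big)$, which is smaller for small $t$.
\end{proof}

\begin{remark}
User~1 almost always finds the system empty, so it chooses the cheapest servers. User~2 must leave room for it there, and compensates by saturating the other servers. The loss is not due to the central dispatcher's better information, since proportional routing already costs only $O(t^4)$.
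\end{remark}

\section{Quantifying Inefficiency: Price of Anarchy of the Best Weights}\label{sec:poa}

By Theorem~\ref{thm:infinite}, only proportional weights can have a finite PoA. We now show that they do, and determine its worst-case order.

\subsection{Lower Bound}

Partition the servers into nonempty sets $H$ and $S$, and put
\[
\Psi_H=\frac{|S|\,M_H}{A^2}.
\]
We say that $w$ \emph{favors $H$} if there are $c>0$ and $\kappa\in(0,1]$ such that $c_j=\kappa c$ on $H$ and $c_j=c$ on $S$. Proportional weights are the case $\kappa=1$. Part (ii) below will be used in Section~\ref{sec:tuned}.

\begin{thm}\label{thm:herd}
For every $\gamma\in(0,1/4)$ there is an integer $n_0(\gamma)$ such that the following hold for all $\mu$, all such partitions, and all $n\ge n_0(\gamma)$.
\begin{enumerate}[label=(\roman*)]
\item Under proportional weights, some instance with $n$ users has an NE of cost ratio at least $\gamma n\Psi_H$.
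\item If $M_S/M_H\ge2^{-n/8}$, then a single instance, depending only on $\mu,M_H,n,\gamma$, has such an NE for every $w$ that favors $H$.
\end{enumerate}
In both instances, $\bar\rho\ge1/2$ always.
\end{thm}

\begin{proof}
Let $N=n-1$ and $r=M_S/M_H$, and fix $\theta_0\in(2\gamma,1/2)$. Every $o(1)$ below tends to zero as $n\to\infty$ at a rate depending only on $\theta_0$. Fix $\delta>0$ such that
\[
\delta\le N^{-2},\qquad \delta M_H(N+1+r/\theta_0)\le\tfrac12A\sqrt{\mu_m}.
\]

\emph{The instance.}
There are $N$ small users. Each has rate $\delta M_H$ with probability $1/2$ and rate $0$ otherwise. One large user has the constant rate $M-\delta M_H(N+\xi)$, where $\xi\in(0,1+r/\theta_0]$ is chosen below. If $K$ is the number of small users that are off, then
\[
0<M-\Phi=\delta M_H(K+\xi)\le\tfrac12A\sqrt{\mu_m}\le M/2 .
\]
Hoeffding's inequality gives $\Pr[K<N/2-N^{2/3}]\le e^{-2N^{1/3}}$, and therefore
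\begin{equation}\label{eq:binom}
\E[K^{-2};K\ge1]\le\E[K^{-1};K\ge1]\le\frac{2+o(1)}N .
\end{equation}

\emph{The profile.}
A small user that is on takes the share $\delta$ of each server in $H$. The large user takes the share $1-\delta(N+\tau)$ of each server in $H$ and the share $1-\delta/\theta$ of each server in $S$, where $\tau,\theta>0$. These shares carry exactly its rate if
\begin{equation}\label{eq:flow}
\xi=\tau+r/\theta .
\end{equation}
In this profile, $y_j=1/(\delta(K+\tau))$ on $H$ and $y_j=\theta/\delta$ on $S$. The marginal cost of the large user is $c\theta^2/\delta^2$ on $S$ and $\kappa c\,G(\tau)/\delta^2$ on $H$, where
\[
G(\tau)=\E\left[\frac{1-\delta(N-K)}{(K+\tau)^2}\right].
\]
It therefore plays a best response if
\begin{equation}\label{eq:large}
\kappa\,G(\tau)=\theta^2 .
\end{equation}

\emph{Choice of parameters.}
The function $G$ is continuous, and $G(\tau)\to\infty$ as $\tau\to0$ because $\Pr[K=0]=2^{-N}>0$. By~\eqref{eq:binom},
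\[
G(2^{-N/4})\le2^{-N/2}+\frac{2+o(1)}N=o(1).
\]

For part (i), where $\kappa=1$, take $\theta=\theta_0$. For large $n$, equation~\eqref{eq:large} has a solution $\tau\in(0,2^{-N/4})$. Define $\xi$ by~\eqref{eq:flow}.

For part (ii), take $\xi=r/\theta_0$, which does not depend on $w$. For $0<\tau\le2^{-N/4}$ we have $\tau/r=o(1)$. Thus~\eqref{eq:flow} defines a continuous function $\theta=\theta_0/(1-\theta_0\tau/r)=\theta_0+o(1)$ of $\tau$. For every $\kappa\in(0,1]$, the difference $\kappa G(\tau)-\theta^2$ is positive near $0$ and negative at $2^{-N/4}$. Hence~\eqref{eq:large} again has a solution.

In both cases $\theta=\theta_0+o(1)$. For large $n$, all shares are nonnegative and the profile is feasible.

\emph{The small users.}
From~\eqref{eq:large} and $\delta N\le1/N$, we get
\[
\kappa\,\E[(K+\tau)^{-2}]\le\frac{\theta^2}{1-1/N}=\theta_0^2+o(1).
\]
In particular, $\kappa2^{-N}/\tau^2\le1$, and hence $\kappa2^{-N}/\tau\le2^{-N/2}$. Together with~\eqref{eq:binom}, this gives
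\begin{equation}\label{eq:first}
\kappa\,\E[(K+\tau)^{-1}]\le\frac{2+o(1)}N .
\end{equation}
Conditioning on an event of probability $1/2$ at most doubles the expectation of a nonnegative variable. The marginal cost of a small user that is on, at any server of $H$, is therefore
\[
\frac{\kappa c}{\delta}\,\E\big[(K+\tau)^{-1}+(K+\tau)^{-2}\ \big|\ \text{the user is on}\big]
\le\frac c\delta\big(2\theta_0^2+o(1)\big).
\]
Its marginal cost on $S$ is $c\theta/\delta$. This is larger for large $n$, since $\theta_0<1/2$. By Fact~\ref{fact:kkt}, the profile is an NE.

\emph{The cost ratio.}
We have $\E[(K+\xi)^{-1}]\le(2+o(1))/N$. In part (i), this follows from $\xi\ge\tau$ and~\eqref{eq:first}. In part (ii), it follows from~\eqref{eq:binom} and $2^{-N}/\xi\le2^{-N+n/8}$. By Lemma~\ref{lem:opt}(ii),
\[
\OPT\le\frac{(2+o(1))A^2}{\delta M_HN},
\qquad\text{whereas}\qquad
C\ge|S|\,\frac{\theta-\delta}{\delta}.
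\]
Hence $C/\OPT\ge(\theta_0/2-o(1))\,n\Psi_H\ge\gamma n\Psi_H$ for large $n$.
\end{proof}

\begin{remark}
The event that all small users are on has probability $2^{-N}$ and adds little to the expected delay. Yet it dominates the marginal cost of the large user on $H$, and so pushes that user onto $S$. The optimum of these instances needs no communication. By Lemma~\ref{lem:opt}(ii), it is attained when each small user splits its load in proportion to $\sqrt{\mu_j}$ and the large user makes a suitable fixed choice.
\end{remark}

\subsection{Upper Bound}

Consider an NE under proportional weights, scaled so that $c_j=1$. Define
\[
\Lambda=\sum_j\nu_jC_j,\qquad
Q_j=\E\left[\frac{(y_j-\bar y)^2}{\bar y}\right],\qquad
R_j=\sum_k\nu_k\sum_i\E R_{ijk}.
\]
We first bound the capacity-weighted average cost $\Lambda$.

\begin{lemma}\label{lem:average}
Even for correlated rates, $Q_j+R_j\le n(C_j+\Lambda)$ for every $j$, and $\Lambda\le(n+2)B$.
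\end{lemma}

\begin{proof}
We have $\rho_j-\rho_k=1/y_k-1/y_j$ and $|y_j-y_k|\le(y_j-1)+(y_k-1)$. Lemma~\ref{lem:pair} thus gives
\begin{equation}\label{eq:pairprop}
\E\left[\frac{(y_j-y_k)^2}{y_k}+\frac{(y_j-y_k)^2}{y_j}\right]+\sum_i\E R_{ijk}\le n(C_j+C_k).
\end{equation}
By~\eqref{eq:pool},
\[
\sum_k\nu_k\frac{(y_j-y_k)^2}{y_k}=\frac{y_j^2}{\bar y}-2y_j+\sum_k\nu_ky_k\ge\frac{(y_j-\bar y)^2}{\bar y}.
\]
Averaging~\eqref{eq:pairprop} over $k$ with weights $\nu_k$ proves the first claim. Averaging over both indices, and keeping both fractions, gives $\sum_j\nu_jQ_j\le n\Lambda$. By~\eqref{eq:pool}, the Cauchy--Schwarz inequality and $\rho_j^2\le\rho_j$,
\[
0\le\Lambda-B=\E\sum_j\nu_j\rho_j(y_j-\bar y)
\le\Big(\E\sum_j\nu_j\rho_j^2\,\bar y\Big)^{1/2}\Big(\sum_j\nu_jQ_j\Big)^{1/2}
\le\sqrt{nB\Lambda}.
\]
Squaring yields $\Lambda^2\le(n+2)B\Lambda$.
\end{proof}

The average $\Lambda$ says little about a server of very small capacity. To control such a server, we use independence.

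\begin{lemma}\label{lem:indep}
For independent rates and all $j,k\in[m]$,
\[
C_j\le2C_k+\sqrt2\,\E[\rho_ky_j]+\sum_i\E\sqrt{2u_{ik}R_{ijk}} .
\]
\end{lemma}

\begin{proof}
We have $C_j=\E[\rho_jy_j]=\sum_i\E[u_{ij}a_{ij}]$. Call a type of user $i$ \emph{low} if $a_{ij}<1+C_k$, and \emph{high} otherwise.

\emph{Low types.}
Let $U=\sum_i\E[u_{ij};\ \phi_i\text{ is low}]$. Then $U\le\E\rho_j\le1$. We claim that also $U\le C_k$. This is clear if no type is low. Otherwise, choose a user $i$ that has a low type, and let $s$ be its low type with the largest $u_{ij}$. By independence and $\rho_j\le y_j-1$,
\[
U\le u_{ij}(s)+\sum_{i'\ne i}\E u_{i'j}=\E[\rho_j\mid\phi_i=s]\le a_{ij}(s)-1<C_k .
\]
The low types thus contribute at most $U(1+C_k)\le2C_k$ to $C_j$.

\emph{High types.}
The variable $y_k'=1/(1-\rho_k+u_{ik})$ depends only on the users other than $i$, so it is independent of $\phi_i$. It satisfies $y_k'\le y_k$ and $y_k-y_k'=u_{ik}y_ky_k'\le u_{ik}y_k^2$. Hence
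\[
a_{ik}\le\E y_k'+z_{ik}\le1+C_k+z_{ik}.
\]
For a high type with $u_{ij}>0$, Fact~\ref{fact:kkt} now gives
\[
1+C_k+z_{ij}\le a_{ij}+z_{ij}\le a_{ik}+z_{ik}\le1+C_k+2z_{ik}.
\]
Thus $z_{ik}\ge z_{ij}/2$, which also holds when $u_{ij}=0$. Consequently,
\[
\sqrt{2u_{ik}R_{ijk}}\ge\sqrt{2z_{ik}u_{ij}}-\sqrt2\,u_{ik}\sqrt{b_{ij}}
\ge(u_{ij}-\sqrt2\,u_{ik})\sqrt{b_{ij}} .
\]
The left side is nonnegative and $0<a_{ij}\le\sqrt{b_{ij}}$. Therefore every high type satisfies
\[
u_{ij}a_{ij}\le\sqrt2\,u_{ik}a_{ij}+\sqrt{2u_{ik}R_{ijk}} .
\]
The right side is nonnegative for all types, and $\sum_i\E[u_{ik}a_{ij}]=\E[\rho_ky_j]$. Adding the contributions of the low and high types proves the lemma.
\end{proof}

\begin{thm}\label{thm:upper}
Under proportional weights, every NE satisfies $C_j\le9(n+2)B$ for every server $j$. Hence
\[
\PoA(\mu,w,n)\le9(n+2)\,\frac{m\mu_1}{M}\le9(n+2)m .
\]
If the servers are also identical, the cost ratio is at most $n+2$, even for correlated rates.
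\end{thm}

\begin{proof}
Average Lemma~\ref{lem:indep} over $k$ with weights $\nu_k$. Since $\sum_k\nu_k\sum_i\E u_{ik}=\E\bar\rho\le B$, the Cauchy--Schwarz inequality gives
\[
C_j\le2\Lambda+\sqrt2\,\E[\bar\rho y_j]+\sqrt{2BR_j}.
\]
Similarly, since $\E[\bar\rho^2\bar y]\le B$,
\[
\E[\bar\rho y_j]=B+\E[\bar\rho(y_j-\bar y)]\le B+\sqrt{BQ_j}.
\]
Put $T=(n+2)B$, so that $\sqrt2B\le T/2$. By Lemma~\ref{lem:average},
\begin{align*}
C_j&\le2\Lambda+\sqrt2B+2\sqrt{B(Q_j+R_j)}\\
&\le\tfrac52T+2\sqrt{T(C_j+T)}\ \le\ \tfrac52T+3T+\tfrac13(C_j+T).
\end{align*}
Thus $C_j\le\frac{35}4T\le9T$. Summing over $j$ and using Lemma~\ref{lem:opt}(i) gives the bound on the PoA. On identical servers, $C=m\Lambda$ and $\OPT=mB$, so Lemma~\ref{lem:average} alone gives the last claim.
\end{proof}

We can now state the main result. Let $\mu^*=(1,m^{-2},\dots,m^{-2})$, the server family used in~\cite[Theorem~7]{KN}.

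\begin{thm}\label{thm:main}
For all $n,m\ge2$, the following hold with absolute implied constants.
\begin{enumerate}[label=(\roman*)]
\item $\PoA(\mu,w,n)$ is finite if and only if $w$ is proportional.
\item $\sup_\mu\inf_w\PoA(\mu,w,n)=\Theta(nm)$, and this order is attained at $\mu^*$.
\item On identical servers without penalties, the PoA is $\Theta(n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorems~\ref{thm:infinite} and~\ref{thm:upper} give (i) and the upper bounds. For the lower bounds it suffices, by (i), to consider proportional weights. Let $\gamma=9/40$ and $n_0=n_0(\gamma)$.

\emph{Part (ii).}
For $\mu^*$ and $H=\{1\}$, we have $A<2$ and so $\Psi_H\ge(m-1)/4$. If $n\ge n_0$, Theorem~\ref{thm:herd}(i) gives a cost ratio of at least $n(m-1)/20$. If $n<n_0$, take constant rates with $\Phi=1/2$. Using server~1 alone shows that $\OPT\le1$. Proportional routing is an NE, and it costs $mB\ge2m/3$ because $M\le5/4$. Its cost ratio is therefore at least $2nm/(3n_0)$.

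\emph{Part (iii).}
Taking $|H|=\lfloor m/2\rfloor$ gives $\Psi_H\ge2/9$. The PoA is thus at least $n/20$ for $n\ge n_0$, and it is always at least $1$.
\end{proof}

\section{Effect of Tuned and Nonlinear Penalties on Inefficiency}\label{sec:tuned}

Three objections to the lower bounds remain. The instances $\mathcal I_t$ are almost always empty. The designer might know the distribution and tune $\beta$ to it. Finally, a nonlinear penalty might do better. We consider them in turn.

\subsection{Systems with Substantial Load}

\begin{thm}\label{thm:regular}
Suppose that $w_1\ge\dots\ge w_m$ and $c_1\le\dots\le c_m$, as is the case for every $w^\beta$. Then every NE satisfies, even for correlated rates,
\[
\frac{C}{\OPT}\le\frac{2(n+1)m}{\E\bar\rho}.
\]
\end{thm}

\begin{proof}
Let $Y_j=\E y_j$, $Y=\sum_jY_j$, $\bar Y=\E\bar y$ and $W=\sum_jw_j$. Expanding the product in Lemma~\ref{lem:pair} gives
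\[
c_j\E[y_j^2/y_k]+c_k\E[y_k^2/y_j]\le(n+1)(c_jY_j+c_kY_k).
\]
Hence, for any symmetric coefficients $h_{jk}\ge0$,
\begin{equation}\label{eq:sym}
\sum_{j,k}h_{jk}c_j\,\E[y_j^2/y_k]\le(n+1)\sum_{j,k}h_{jk}c_jY_j .
\end{equation}
By~\eqref{eq:pool} and the Cauchy--Schwarz inequality, $\sum_k\nu_k\E[y_j^2/y_k]=\E[y_j^2/\bar y]\ge Y_j^2/\bar Y$.

First take $h_{jk}=\mu_j\mu_k/M$, so that $h_{jk}c_j=w_j\nu_k$. The left side of~\eqref{eq:sym} is then at least $(\sum_jw_jY_j)^2/(W\bar Y)$. It follows that
\[
\sum_jw_jY_j\le(n+1)W\bar Y .
\]
Next take $h_{jk}=\mu_j\mu_k(1/w_j+1/w_k)/M$, so that $h_{jk}c_j=\nu_k(1+w_j/w_k)\ge\nu_k$. Then
\[
\frac{Y^2}{m\bar Y}\le(n+1)\Big(Y+\sum_jw_jY_j\cdot\sum_k\frac{\nu_k}{w_k}\Big).
\]
Both $w_k$ and $\nu_k/w_k$ are nonincreasing in $k$, so Chebyshev's sum inequality gives $W\sum_k\nu_k/w_k\le m$. With $T=(n+1)m\bar Y$, we obtain $Y^2\le TY+T^2$. Hence $C\le Y\le2T$.

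Finally, $\bar Y\ge1/(1-\E\bar\rho)$ by Jensen's inequality. Thus $\OPT\ge B=\bar Y-1\ge\bar Y\,\E\bar\rho$, and the result follows.
\end{proof}

At mean utilization at least $1/2$, the cost ratio is therefore $O(nm)$ even without a penalty. Knowledge of the distribution does not let the designer improve this order by choosing $\beta$.

\begin{corollary}\label{cor:tuned}
Let $n\ge n_0(9/40)$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge8\log_2(2m)$, there is an instance on $\mu^*$ that has, for every $\beta\ge0$, an NE under $w^\beta$ of cost ratio at least $n(m-1)/20$.
\item On two identical servers, there is an instance that has, for every weight vector, an NE of cost ratio at least $n/20$.
\end{enumerate}
In both instances, $\bar\rho\ge1/2$ always.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:herd}(ii). In (i), every $w^\beta$ favors $H=\{1\}$. Moreover, $\Psi_H\ge(m-1)/4$ and $M_S/M_H=(m-1)/m^2\ge1/(2m)\ge2^{-n/8}$. In (ii), every weight vector favors $\{1\}$ or $\{2\}$. Both choices give the same instance, and $\Psi_H=1/4$.
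\end{proof}

\subsection{Convex Congestion Charges}

Suppose now that a job sent to server $j$ has perceived cost $f_j(\rho_j)$, consisting of its delay and a charge. Call $f_j:[0,1)\to[0,\infty)$ \emph{admissible} if it is continuously differentiable, convex and nondecreasing, and tends to infinity at $1$. This covers delay weights, constant nonnegative tolls, and marginal-cost pricing, for which $f_j(\rho)=1/(\mu_j(1-\rho)^2)$.

Each user's problem remains convex, with marginal cost $\E[f_j(\rho_j)+u_{ij}f_j'(\rho_j)\mid\phi_i]$. As before, a feasible profile is an NE if every type uses only servers of minimum marginal cost.

\begin{thm}\label{thm:convex}
Fix any $m\ge2$ servers and any admissible $f_1,\dots,f_m$. As the number of users varies, there are instances with $\bar\rho\ge1/4$ always that have NEs of arbitrarily large cost ratio.
\end{thm}

\begin{proof}
Fix $\eta\in(0,1/2)$. The function $g_j(\rho)=f_j(\rho)+\rho f_j'(\rho)$ is continuous and nondecreasing, and tends to infinity at $1$. We can therefore choose $\alpha>g_1(3/4)$ so large that, for each $j\ge2$, some $\rho_j\in(1-\eta,1)$ satisfies
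\[
g_j(\rho_j)=\alpha,\qquad f_j(\rho_j)>2f_1(7/8)+1 .
\]
These choices do not depend on the integer $N$ below.

Take $N$ small users, each with rate $\mu_1/(2N)$ with probability $1/2$ and rate $0$ otherwise. They use only server~1. Their total share $Z$ lies in $[0,1/2]$, and $\Pr[Z>3/8]\to0$ as $N\to\infty$. Choose $v\in(1/4,1/2)$ such that
\begin{equation}\label{eq:v}
\E[f_1(v+Z)+vf_1'(v+Z)]=\alpha .
\end{equation}
This is possible because the left side is at most $g_1(3/4)$ at $v=1/4$ and tends to infinity as $v\to1/2$. Add a large user of constant rate $\mu_1v+\sum_{j\ge2}\mu_j\rho_j$, with shares $v,\rho_2,\dots,\rho_m$. The profile is feasible and $\bar\rho\ge1/4$. The large user has marginal cost $\alpha$ at every server.

By~\eqref{eq:v}, $\E f_1'(v+Z)\le4\alpha$. For all $s,\rho\in[0,1)$, convexity and monotonicity give $f_1(\rho)\le f_1(s)+(1-s)f_1'(\rho)$. Applying this on the event $Z>3/8$, we get
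\[
\E f_1(v+Z)\le f_1(7/8)+\Pr[Z>3/8]\,f_1(s)+4\alpha(1-s).
\]
Letting $N\to\infty$ and then $s\to1$ shows that $\limsup_N\E f_1(v+Z)\le f_1(7/8)$.

A small user that is on has marginal cost at most $2\E f_1(v+Z)+4\alpha/N$ at server~1. For large $N$, this is below its marginal cost $f_j(\rho_j)$ at every other server. The profile is then an NE, and $C\ge1/\eta-1$.

On the other hand, $M-\Phi\ge\mu_1/8$ when $Z\le3/8$, and $M-\Phi\ge\mu_2(1-\rho_2)$ always. Hence $\limsup_N\OPT\le\limsup_NmB\le8mM/\mu_1$. Since $\eta$ is arbitrary, the cost ratio is unbounded.
\end{proof}

\subsection{Discussion on the Scope of the Results}

Theorem~\ref{thm:infinite} concerns every equilibrium. The other lower bounds concern the worst one. Under proportional weights this distinction is necessary, because proportional routing is also an NE and has cost ratio at most $m$. In particular, the uniqueness theorem for known rates fails under uncertainty, even on two identical servers.

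Each lower bound exhibits an equilibrium, and each upper bound holds for all equilibria. We have not proved that every instance has an equilibrium under non-proportional weights. The constructions also use the steady-state nature of the model, in which users avoid any positive probability of overload.

\section{Conclusion and Future Work}\label{sec:con}

We determined how far delay weights can limit selfish inefficiency on parallel $M/M/1$ servers with private, independent arrival rates. Among weights fixed before the distribution, only those proportional to the service rates have a finite PoA for two or more users. Their worst-case guarantee is $\Theta(nm)$, and it is $\Theta(n)$ on identical servers. Under uncertainty, the ToC thus requires neither heterogeneous servers nor the overloading of fast ones.

Two questions remain open. The first is whether the bound $O(nm)$ of Theorem~\ref{thm:upper} holds for correlated rates at low utilization, since our proof uses independence in Lemma~\ref{lem:indep}. The second is the best guarantee of arbitrary weights tuned to the distribution. Corollary~\ref{cor:tuned} shows that it is at least linear in $n$ on two servers, but we do not know its dependence on $m$.

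\end{document}
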